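# THE PRICE OF AN UNKNOWN ORBIT: STEIN'S PROBLEM FOR AN ARBITRARY COMPACT GROUP

Claude

*Autonomous unpublished manuscript*

## Summary

A normal vector with identity covariance matrix is observed, and a compact group of orthogonal transformations is given. Under squared error, the minimax regret against the best equivariant estimator of the mean is shown to lie between $d$ and $Cd\log^4(2d)$. Here $d$ is the dimension of the space of orbits and $C$ is an absolute constant. The group, the mean and the dimension of the observation are arbitrary.

## 1. Introduction

Akaike [2] approached the estimation of the mean $\xi$ of $z\sim N_p(\xi,I)$ through two ideal rules. The first is the multiple of $z$ nearest to $\xi$. The second is the best multiple of $z$ that can be chosen when only $\|\xi\|$ is known. He made the second rule usable by estimating $\|\xi\|$, so that a problem with $p$ unknowns was left with one. The reduction is justified by the fact that the estimator of James and Stein [17] comes within an absolute constant of the risk of either ideal rule, whatever $p\ge3$ and $\xi$ may be.

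The number $\|\xi\|$ labels the orbit of $\xi$ under the orthogonal group, and the second rule is the best equivariant estimator for that orbit (see Beran [6]). Both rules therefore make sense for any compact group $G$ of orthogonal transformations. McCormack and Hoff [19] have proposed estimating the orbit as a general method for invariant models. If the orbits depend on $d$ parameters, one would hope to pay about $d$ for not knowing them, as in Akaike's information criterion. The usual count of parameters does not show this. There is only one observation, and the excess risk is governed by the gradient of a log likelihood ratio in all $p$ coordinates, not by the log likelihood ratio itself.

In this paper the hope is confirmed for every $G$, up to a power of $\log d$. We construct an estimator whose risk is everywhere within $Cd\log^4(2d)$ of that of both ideal rules, and we show that no estimator can reduce this bound below $d$.

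The closest earlier results concern particular groups. For the permutation group, small regret is known under restrictions on the size of $\xi$ (Jiang and Zhang [18]). For rotations of a matrix, asymptotically optimal shrinkage rules have been obtained for fixed rank (Gavish and Donoho [13]) and for means with a limiting spectral distribution (Bun et al. [8], Troiani et al. [22]). Fine estimates of eigenvector overlaps are known for deformed Wigner matrices in the bulk [10], at singularities of the density [12], and for arbitrary deformations [9]. They are expressed through quantities that depend on the unknown mean. We know of no published bound on the regret in terms of $d$ alone for a general group.

The proof has two parts. Sections 3 and 4 treat ten classical spaces of matrices. There an explicit rule for shrinking the eigenvalues is shown to compete with an oracle that knows the mean and may also alter the eigenvectors, provided that its commutator with the data has small rank. Section 5 shows that every compact group reduces to this situation at a total cost of order $d$. This is an approximate classification valid for all $d$, in contrast with the exact classifications for polar representations (Dadok [11]) and for irreducible representations with small $d$ (Gorodski and Lytchak [14]).

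Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

## 2. Entropy and the orbits of a group

Let $V$ be a Euclidean space of dimension $p\ge1$, and let $z\sim N(\xi,I)$. The generalized entropy of $N(\xi,I)$ with respect to a fitted distribution $N(\delta,I)$ is $-\|\delta-\xi\|^2/2$, so we work with squared error.

Let $G\subset O(V)$ be compact, with Lie algebra $\mathfrak g$. The normal space of the orbit through $z$ is $\mathcal N_z=(\mathfrak gz)^\perp$. The dimension of the space of orbits is $d=\min_z\dim\mathcal N_z$. The minimum is attained for almost every $z$, and $d\ge1$.

An estimator is equivariant if $\delta(gz)=g\delta(z)$ for all $g\in G$. Let $R_G(\xi)$ be the smallest risk at $\xi$ of an equivariant estimator. Such estimators have constant risk on orbits. Hence $R_G(\xi)$ is attained by the posterior mean for the uniform distribution on $G\xi$, which is the gradient of the convex invariant function

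$$\psi(z)=\log\int_G\exp\{(z,g\xi)\}\,dg. \tag{2.1}$$

The gradient of an invariant function lies in $\mathcal N_z$, so

$$\mathrm E\operatorname{dist}^2(\xi,\mathcal N_z)\le R_G(\xi). \tag{2.2}$$

For $G=O(p)$ the space $\mathcal N_z$ is the line through $z$, and the two sides of (2.2) are the risks of Akaike's two ideal rules.

**Theorem 1.** *Let $G\subset O(V)$ be compact.*

(i) *There is an equivariant estimator $\delta$ such that, for every $\xi\in V$,*

$$\mathrm E\|\delta-\xi\|^2\le \mathrm E\operatorname{dist}^2(\xi,\mathcal N_z)+Cd\log^4(2d)\le R_G(\xi)+Cd\log^4(2d).$$

(ii) *Every estimator $\delta$ satisfies $\sup_\xi\{\mathrm E\|\delta-\xi\|^2-R_G(\xi)\}\ge d$.*

*Proof of* (ii). Take $\xi_0\ne0$ on a principal orbit. Near $\xi_0$ the orbits are the level sets of a smooth submersion. Fix $\varrho$, and let $\xi$ range over the ball of radius $\varrho$ about $s\xi_0$. As $s\to\infty$, the translated orbit $G\xi-\xi$ converges on bounded sets to the $(p-d)$-dimensional space $\mathfrak g\xi_0$, uniformly over the ball.

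The point of $G\xi$ nearest to $z$ is almost surely unique. It is an equivariant estimator, and its error is at most $2\|z-\xi\|$. By dominated convergence its risk tends to $p-d$. Thus $R_G(\xi)\le p-d+o(1)$ on the ball. The minimax risk over a ball does not depend on the centre, and it tends to $p$ as $\varrho\to\infty$. This proves (ii). ∎

The next three sections prove (i).

## 3. Shrinking the eigenvalues

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, of real dimension $b$. By a *classical space* $\mathfrak p$ we mean one of the ten spaces in Table 1, with its usual group action.

**Table 1.** The classical spaces. Alternative values of $\gamma$ refer to even and odd $m$.

| Matrices | Group | Type | $n$ | $\beta$ | $\gamma$ |
|---|---|---|---|---|---|
| Hermitian $m\times m$ over $\mathbb F$ | $U_{\mathbb F}(m)$ | A | $m$ | $b$ | – |
| $m\times n$ over $\mathbb F$, $m\ge n$ | $U_{\mathbb F}(m)\times U_{\mathbb F}(n)$ | B | $n$ | $b$ | $b(m-n+1)-1$ |
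| real skew-symmetric | $O(m)$ | B | $\lfloor m/2\rfloor$ | 2 | 0 or 2 |
| quaternion skew-Hermitian | $Sp(m)$ | B | $m$ | 2 | 2 |
| complex symmetric | $U(m)$ | B | $m$ | 1 | 1 |
| complex skew-symmetric | $U(m)$ | B | $\lfloor m/2\rfloor$ | 4 | 1 or 5 |

We realize each space by complex Hermitian matrices of some order $N\le4m$, on which the group acts by conjugation. Quaternions are written as complex $2\times2$ blocks. The matrices in the third and fourth rows are multiplied by $\sqrt{-1}$. A matrix $z$ in the second, fifth or sixth row is replaced by $\begin{pmatrix}0&z\\z^*&0\end{pmatrix}$. We use three standard facts (Helgason [15, Ch. X], [16, Ch. I, §5]; see also [3]).

(a) There is a subspace $\mathbb R^n\subset\mathfrak p$, with basis $e_1,\dots,e_n$, in which the matrix $x$ has the following eigenvalues. In type A they are the $x_i$. In type B they are the $\pm x_i$, together with a fixed number of additional zeros. Each $x_i$ or $\pm x_i$ is repeated $\nu$ times, where $\nu\in\{1,2\}$. Every orbit contains exactly one $x$ with $x_1\ge\dots\ge x_n$, and with $x_n\ge0$ in type B. The group induces all permutations of the coordinates, and in type B all changes of sign. We use the inner product $(A,B)=c_0\operatorname{tr}AB$ that makes the $e_i$ orthonormal, so $1/4\le c_0\le1$.

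(b) For integrals of invariant functions, Lebesgue measure on $\mathfrak p$ becomes a constant multiple of

$$\prod_{i<j}|x_i-x_j|^\beta\,dx\quad\text{(type A)},\qquad \prod_{i<j}|x_i^2-x_j^2|^\beta\prod_i|x_i|^\gamma\,dx\quad\text{(type B)}. \tag{3.1}$$

(c) Let $Z\in\mathfrak p$ have distinct nonzero coordinates $x_i$, as it does almost everywhere. Let $P_i$ be the spectral projection for $x_i$. In type B put $x_{-i}=-x_i$, with projection $P_{-i}$. Let $P_0$ be the projection on the kernel, which may be zero. Put $E_i=P_i$ in type A and $E_i=P_i-P_{-i}$ in type B. These are the images of the $e_i$ under a group element taking $x$ to $Z$. Summing over all spectral projections, we have

$$\sum_aP_avP_a=\sum_{i=1}^n(v,E_i)E_i\qquad(v\in\mathfrak p). \tag{3.2}$$

In particular $P_0vP_0=0$.

To define the estimator, let $\mu$ be the measure with mass $\beta$ at each $x_i$. In type B give it also mass $\beta$ at each $-x_i$ and mass $\gamma$ at $0$. With $\tau=(2n)^{-2}$, put

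$$\lambda(y)=\frac{\log(y^2+\tau^2)-\tau\log(y^2+1)}{2(1-\tau)},\qquad Q(u)=u^2-\int\lambda(u-y)\,d\mu(y).$$

Let $\bar Q$ be the greatest convex minorant of $Q$. Since $Q$ is smooth and grows quadratically, $\bar Q$ has a continuous nondecreasing derivative $q$. In type B, $\bar Q$ is even and $q$ is odd. The estimator is

$$\delta(Z)=\sum_{i=1}^n\{q(x_i)-x_i\}E_i. \tag{3.3}$$

The function $\lambda$ is a smoothed logarithm. For a single real vector of dimension $p$ we have $\gamma=p-1$, so (3.3) is a regularized form of the factor $1-(p-1)/\|z\|^2$ that appears in [2]. The convex minorant plays a role like that of Stein's isotonization for covariance matrices [20].

For integers $k,l\ge0$, let $\mathcal A_{k,l}(Z)$ be the set of $v\in\mathfrak p$ such that $\operatorname{rank}P_0v\le l$ and

$$\operatorname{rank}P_I(Zv-vZ)P_J\le k \tag{3.4}$$

for all sets $I,J$ of nonzero indices with $I\cap(J\cup-J)=\emptyset$. Here $P_I=\sum_{i\in I}P_i$. This set contains every combination of the $E_i$. In type A it contains every $v$ whose commutator with $Z$ has rank at most $k$.

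**Theorem 2.** *Let $Z=\Xi+W$, where $W$ is standard normal in a classical space. For every mean $\Xi$ and all $k,l$, the estimator (3.3) satisfies*

$$\mathrm E\|\delta(Z)-\Xi\|^2\le\mathrm E\operatorname{dist}^2(\Xi,\mathcal A_{k,l}(Z))+C\{n(k+1)\log^4(2n)+Nl\}.$$

## 4. Analysis of the estimator

Both expectations in Theorem 2 are constant on orbits, so we may take $\Xi$ to be uniformly distributed on its orbit. With $\psi$ as in (2.1), the density of $Z$ is then proportional to $\exp\{\psi(Z)-\|Z\|^2/2\}$, and

$$\log\mathrm E[e^{(H,\Xi)}\mid Z]=\psi(Z+H)-\psi(Z)\qquad(H\in\mathfrak p). \tag{4.1}$$

We first isolate the mass $\gamma$ when it is large. Fix a large absolute constant $C_0$. For rectangular matrices with $m\ge C_0n$, let $\mu_0$ be $\mu$ without its atom at $0$, and put $\zeta=1+\gamma/\min_ix_i^2$. In all other cases put $\mu_0=\mu$ and $\zeta=1$. Then

$$\mu_0(\mathbb R)\le Cn,\qquad \mathrm E\,\zeta^8\le C. \tag{4.2}$$

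To verify the second bound, project the columns of the rectangular matrix orthogonally to an $n$-dimensional subspace containing the columns of its mean. This gives a standard normal $(m-n)\times n$ matrix $W_0$ whose least singular value $s$ is at most $\min x_i$. The usual net argument gives $\Pr(s^2<m/4)\le Ce^{-cm}$. Also $s^{-2}\le\operatorname{tr}(W_0^*W_0)^{-1}$, which is a sum of $n$ reciprocals of chi-squared variables with $b(m-2n+1)$ degrees of freedom. By the Schwarz inequality, $\mathrm E(m/s^2)^8\le C+Cn^8e^{-cm}\le C$.

For $0<\eta<\sigma$ we shall use the positive even kernel

$$K_{\eta,\sigma}(s)=\frac\eta\pi\left(\frac1{s^2+\eta^2}-\frac1{s^2+\sigma^2}\right).$$

It has mass $1-\eta/\sigma$ and second moment $\eta(\sigma-\eta)$. Poisson's formula gives

$$\int\log|y+s|\,K_{\eta,\sigma}(s)\,ds=\frac12\log(y^2+\eta^2)-\frac{\eta}{2\sigma}\log(y^2+\sigma^2). \tag{4.3}$$

Thus $\kappa=K_{\tau,1}/(1-\tau)$ is a probability density and $\lambda=\kappa*\log|\cdot|$. This density has variance $\tau$, is bounded by $1/\tau$, and gives mass at least $c$ to $[-\tau,\tau]$.

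### Moving one eigenvalue

Given the coordinates $x$ of $Z$, define the convex function

$$\varphi(h)=\psi(x+h)-\psi(x)+(x,h),\qquad h\in\mathbb R^n.$$

The first lemma bounds this unknown function by the observable $\bar Q$. Its proof averages over the position of one eigenvalue, a device familiar for Coulomb gases (see Thoma [21]).

**Lemma 1.** *There is a function $\varepsilon=\varepsilon(x)\ge\max\{1,\log 2n\}$, with $\mathrm E\,\varepsilon^4\le C\log^4(2n)$, such that for all $i$ and all real $t$,*

$$\varphi(te_i)\le\bar Q(x_i+t)-\bar Q(x_i)+\varepsilon,\qquad Q(x_i)\le\bar Q(x_i)+\varepsilon. \tag{4.4}$$

*Proof.* Label the coordinates at random, and in type B give them random signs. Let $f_i$ be the conditional density of $x_i$ given the others. By (3.1),

$$\log f_i(u)=a_i+\psi_i(u)-\frac{u^2}2+\int\log|u-y|\,d\mu_i(y).$$

Here $a_i$ does not depend on $u$, $\psi_i$ is $\psi$ as a function of its $i$th coordinate, and $\mu_i$ is $\mu$ without the one or two atoms contributed by $x_i$.

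Jensen's inequality gives $\kappa*\log f_i\le\log(\kappa*f_i)\le\log(1/\tau)$. Since $\psi_i$ is convex, it follows that for all $u$,

$$a_i+\psi_i(u)-\frac{u^2}2+\int\lambda(u-y)\,d\mu_i(y)\le\log\frac1\tau+\frac\tau2.$$

We also have $\log|y|-\lambda(y)\le C\tau\min\{\log(1/\tau),y^{-2}\}$. By (4.2) and the definition of $\zeta$, the left side at $u=x_i$ is therefore at least $\log f_i(x_i)-C\zeta$. Subtraction yields

$$\varphi(te_i)\le2tx_i+\frac{t^2}2-\int\{\lambda(x_i+t-y)-\lambda(x_i-y)\}\,d\mu_i(y)+\log\frac1{\tau f_i(x_i)}+C\zeta.$$

The omitted atoms have total mass at most $8$, and $\lambda(y+t)-\lambda(y)\le\log(1+|t|/\tau)+C$. Replacing $\mu_i$ by $\mu$ thus costs at most $t^2/2+C\log2n$. Hence

$$\varphi(te_i)\le Q(x_i+t)-Q(x_i)+\varepsilon,\qquad \varepsilon=C(\zeta+\log2n)+\max_i\log^+\frac1{f_i(x_i)}.$$

The left side is convex in $t$, so $Q(x_i+t)$ may be replaced by $\bar Q(x_i+t)$. This gives the first inequality in (4.4), and $t=0$ gives the second. The quantity $\varepsilon$ does not depend on the labels or signs.

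It remains to bound its moments. Let $S$ consist of the expectations of the ordered coordinates and their negatives, and put $w(u)=e^{-\operatorname{dist}(u,S)}$. The ordered coordinates are 1-Lipschitz functions of $Z$, and their law is the same for all means on the orbit. Gaussian concentration therefore gives $\mathrm E\,w(x_i)^{-1}\le C$. On the other hand, $\mathrm E\{w(x_i)/f_i(x_i)\}\le\int w\le4n$. By the Schwarz inequality and summation over $i$,

$$\mathrm E\max_if_i(x_i)^{-1/2}\le Cn^{3/2}.$$

Together with (4.2), this proves the moment bound. ∎

### The regularity of the minorant

The next lemma is a deterministic consequence of (4.4). The local scale in its proof is modelled on Biane's description of convolution with a semicircle law [7].

**Lemma 2.** *There are numbers $D_i\ge1$, depending on $x$, with $\sum_iD_i\le C\zeta^3n\log^2(2n)$, such that for all $i$ and $u$,*

$$|q(u)-q(x_i)|\le D_i|u-x_i|+(\varepsilon D_i)^{1/2}, \tag{4.5}$$

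$$|q(u)-q(x_i)|\le C\zeta\,(|u-x_i|+n+\varepsilon^{1/2}). \tag{4.6}$$

*Moreover, at most $C\zeta\varepsilon$ of the $x_j$ lie within $2/n$ of any $x_i$.*

*Proof.* Fix $i$, put $\tilde\mu=\kappa*\mu$, and let

$$A(\eta)=\frac12\int\log\left(1+\frac{\eta^2}{(y-x_i)^2}\right)d\tilde\mu(y).$$

By (4.4), $\bar Q(x_i+s)-\bar Q(x_i)\le Q(x_i+s)-Q(x_i)+\varepsilon$. Convexity and (4.3) then give

$$0\le\int\{\bar Q(x_i+s)-\bar Q(x_i)\}K_{\eta,\sigma}(s)\,ds\le\varepsilon+\eta\sigma-A(\eta)+\frac\eta\sigma A(\sigma). \tag{4.7}$$

Let $\sigma_i$ be the least of the numbers $\sigma=2^j\varepsilon^{1/2}$, $j\ge0$, for which

$$\int\frac{d\mu_0(y)}{\sigma^2+(y-x_i)^2}\le1. \tag{4.8}$$

Either $\sigma_i=\varepsilon^{1/2}$ or $\sigma_i\le Cn^{1/2}$.

Let $\sigma\ge\sigma_i$. The integral in (4.8) is at most $\zeta$ when taken with $\mu$. It is at most $C\zeta$ when taken with $\tilde\mu$, because $\sigma^2+y^2\le2(1+s^2)\{\sigma^2+(y+s)^2\}$. Consequently $A(2\sigma)-A(\sigma)\le C\zeta\sigma^2$.

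Apply (4.7) to the pair $(\sigma,2\sigma)$. Its right side is at most $C\zeta\sigma^2-A(\sigma)/2$. Its middle term is at least $c\sigma\{q(x_i+\sigma)-q(x_i-\sigma)\}$, as is seen by combining $s$ with $-s$ and keeping only $s\ge2\sigma$. Thus

$$A(\sigma)\le C\zeta\sigma^2,\qquad q(x_i+\sigma)-q(x_i-\sigma)\le C\zeta\sigma\qquad(\sigma\ge\sigma_i). \tag{4.9}$$

This proves (4.6).

Using (4.7) with $\sigma=\sigma_i$, we now get $A(\eta)\le\varepsilon+C\zeta\eta\sigma_i$ for $\eta\le\sigma_i$. If $\eta\ge\tau$, each $x_j$ within $2\eta$ of $x_i$ contributes at least $c$ to $A(\eta)$. Since $\tau\sigma_i\le C\varepsilon$, we obtain for all $0<\eta\le\sigma_i$

$$\#\{j:|x_j-x_i|\le2\eta\}\le C\zeta(\varepsilon+\eta\sigma_i). \tag{4.10}$$

The choice $\eta=1/n$ proves the last assertion of the lemma.

Next put

$$M_i=\sup_{\eta\ge\varepsilon/\sigma_i}\frac{q(x_i+\eta)-q(x_i-\eta)}\eta.$$

By (4.9), $M_i\le C\zeta\sigma_i^2/\varepsilon$. Hence

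$$|q(u)-q(x_i)|\le M_i\left(|u-x_i|+\frac\varepsilon{\sigma_i}\right)\le M_i|u-x_i|+(C\zeta\varepsilon M_i)^{1/2}.$$

So (4.5) holds with $D_i=C\zeta(1+M_i)$, and it suffices to prove $\sum M_i\le C\zeta^2n\log^2(2n)$.

Indices with $\sigma_i=\varepsilon^{1/2}$ have $M_i\le C\zeta$. There are at most $C\log2n$ other possible values of $\sigma_i$. Fix one of them, say $\sigma$, and consider only indices with $\sigma_i=\sigma$. Divide the line into intervals of length $\sigma$, and choose one such $x_i$ from each interval that contains any. For each chosen point, (4.8) fails at $\sigma/2$. Adding these inequalities shows that at most $Cn/\sigma^2$ intervals are occupied.

By (4.9),

$$M_i\le C\zeta+2\sum_\eta\frac{q(x_i+\eta)-q(x_i-\eta)}\eta,$$

where $\eta$ takes the at most $C\log2n$ values $\sigma,\sigma/2,\dots,\varepsilon/\sigma$. Fix $\eta$ and an occupied interval. By (4.10), the corresponding sets $[x_i-\eta,x_i+\eta]$ cover no point more than $C\zeta\eta\sigma$ times. They lie within $2\sigma$ of the chosen point, and on that range $q$ increases by at most $C\zeta\sigma$. Their difference quotients therefore sum to at most $C\zeta^2\sigma^2$. Summing over the intervals, over $\eta$ and over $\sigma$ completes the proof. ∎

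### Blocks of the mean in the observed basis

Let $I,J$ be sets of nonzero indices. Call $(I,J)$ *separated* if the eigenvalues indexed by $I$ all lie on one side of those indexed by $J$, at a distance $g>0$, and the eigenvalues indexed by $I$ have diameter at most $3g$.

**Lemma 3.** *For every $i$, $\mathrm E[(\Xi-\delta,E_i)^2\mid Z]\le C\varepsilon D_i$. If $(I,J)$ is separated and $i\in I$, then*

$$\mathrm E[\|P_I\Xi P_J\|_{\rm op}^2\mid Z]\le CD_{|i|}(\#I+\#J+\varepsilon). \tag{4.11}$$

*If $g\ge n$, the number $D_{|i|}$ in (4.11) may be replaced by $\zeta^2$.*

*Proof.* By (4.1), (4.4) and (4.5), the conditional cumulant generating function of $(\Xi-\delta,E_i)$ satisfies

$$\varphi(te_i)-tq(x_i)\le2\varepsilon+D_it^2.$$

Chernoff's bound gives the first assertion.

Let $y_*$ be the midpoint of the gap between the two sets of eigenvalues. Then $|x_i-y_*|\le4g$. Lemma 2, with the oddness of $q$ in type B, gives

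$$|q(u)-q(x_i)|\le D(|u-y_*|+g)+(\varepsilon D)^{1/2}, \tag{4.12}$$

where $D=4D_{|i|}$. If $g\ge n$ we may take $D=C\zeta^2$ instead.

Take unit vectors $a,a'$ in the ranges of $P_I,P_J$, and put $H=t(aa'^*+a'a^*)$ with $t>0$. Write $y_r$ and $y_r+h_r$, $1\le r\le N$, for the decreasingly ordered eigenvalues of $Z$ and $Z+H$. Taking traces of the matrices and their squares, and using Lidskii's inequality, we get

$$\sum h_r=0,\qquad\sum y_rh_r\le t^2,\qquad\sum|h_r|\le2t.$$

The compression of $H$ to the eigenvectors of $Z$ with eigenvalues strictly above the lower end of the gap is zero. By interlacing, $h_r\ge0$ for these eigenvalues. Likewise $h_r\le0$ strictly below the upper end of the gap, so $h_r=0$ inside it. Therefore

$$0\le\sum y_rh_r=\sum|h_r|\,|y_r-y_*|\le t^2,\qquad g\sum|h_r|\le2t^2. \tag{4.13}$$

Put $e_{(r)}=\pm e_j$ when $y_r$ is the eigenvalue indexed by $\pm j$, and $e_{(r)}=0$ for the additional zeros. Then $x=c_0\sum y_re_{(r)}$. Let $h=c_0\sum h_re_{(r)}$, and let $H'$ be the orthogonal projection of $H$ on $\mathfrak p$. We claim that

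$$\psi(Z+H')\le\psi(x+h). \tag{4.14}$$

Let $(B,\cdot)+b_0$ be the affine function supporting $\psi$ at $Z+H'$, and let $\theta$ be the vector of ordered coordinates of $B$. The ordered eigenvalues of $B$ are the numbers $(\theta,e_{(r)})$. The trace inequality for Hermitian matrices gives

$$(B,Z+H')=c_0\operatorname{tr}B(Z+H)\le(\theta,x+h).$$

By invariance, $(\theta,\cdot)+b_0$ is also a minorant of $\psi$. This proves (4.14).

Since $(x,h)\ge0$ by (4.13), equations (4.1) and (4.14) give

$$\log\mathrm E[\exp(2c_0t\operatorname{Re}a^*\Xi a')\mid Z]\le\varphi(h).$$

The bound $\varphi(ue_{(r)})\le\bar Q(y_r+u)-\bar Q(y_r)+\varepsilon$ holds for every $r$. For negative indices and the additional zeros, it follows from the evenness and convexity of $\bar Q$.

Put $s=c_0\sum|h_r|\le2t$. We may assume $s>0$, since otherwise $\varphi(h)=0$. Then $h$ is a convex combination of the vectors $s\operatorname{sgn}(h_r)e_{(r)}$, with weights $c_0|h_r|/s$. Using $\sum h_r=0$, (4.12) and (4.13), we obtain

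$$\begin{aligned}\varphi(h)&\le\varepsilon+c_0\sum_rh_r\{q(y_r+s\operatorname{sgn}h_r)-q(x_i)\}\\&\le\varepsilon+7Dt^2+2t(\varepsilon D)^{1/2}\le2\varepsilon+8Dt^2.\end{aligned}$$

Finally, $\|P_I\Xi P_J\|_{\rm op}$ is at most twice the maximum of $\operatorname{Re}a^*\Xi a'$ over $1/4$-nets of the two unit spheres. The nets contain at most $\exp\{C(\#I+\#J)\}$ pairs. Chernoff's bound and the union bound give (4.11). ∎

### Proof of Theorem 2

We use two known devices, with their short proofs.

The first is the decay of singular values under a displacement equation (see Beckermann and Townsend [5]). Let $(I,J)$ be separated, let $v$ satisfy (3.4) for this pair, and put $F=P_IvP_J$. Shift $Z$ by a scalar so that the eigenvalues indexed by $I$ are centred at zero. Its restrictions $Z_I,Z_J$ then satisfy $\|Z_I\|_{\rm op}\|Z_J^{-1}\|_{\rm op}\le3/5$. The matrix $F-Z_IFZ_J^{-1}$ has rank at most $k$, so the singular values of $F$ satisfy $s_{j+k}\le\frac35s_j$. In terms of the trace and Frobenius norms, this gives

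$$\|P_IvP_J\|_1\le C(k+1)^{1/2}\|P_IvP_J\|_2. \tag{4.15}$$

The second is a semi-separated pair decomposition (Varadarajan [23], Abam and Har-Peled [1]). The pairs from any $r$ distinct real numbers can be partitioned into products of two sets with disjoint convex hulls, such that one set has diameter at most the distance between them, and each number occurs in at most $C\log^2(2r)$ products.

To construct it, cut the numbers into two halves and treat each half recursively. For the pairs that cross the cut, halve the numbers according to their distance from the cut. Pair the near left part with the far right part, and the near right part with the far left part. Then repeat this last step within the near half and within the far half.

We now partition the pairs from $\{1,\dots,n\}$. Use nested grids with cell lengths $2^j/n$, $j\ge0$, stopping at the first length that is at least $n$. Call two cells *close* if they are equal or adjacent. There are three kinds of pairs.

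1. Pairs in close cells of the finest grid are taken one at a time. By Lemma 2, an index occurs in at most $C\zeta\varepsilon$ of them. Their bounds (4.11) sum to at most $C\zeta\varepsilon^2\sum D_i$.

2. Pairs whose cells are not close in one grid, but are close in the next, are grouped by those cells. These products are separated in either order, so (4.11) is at most $C\varepsilon\sum_{i\in I\cup J}D_i$. The total is at most $C\varepsilon\log(2n)\sum D_i$.

3. For pairs whose cells are not close in the coarsest grid, apply the second device to the integer labels of the occupied cells. A resulting product contains at most one adjacent pair of cells. Delete that pair, splitting what remains into at most two products. The corresponding sets of indices are separated, with $g\ge n$. By the last part of Lemma 3, the total is at most $C\zeta^2\varepsilon n\log^2(2n)$.

In type B, replace each product by the four products $(\pm I)\times(\pm J)$. These remain separated, and their gaps do not decrease. Add the products $\{i\}\times\{-i\}$. Lemma 3 applies to them, and (4.15) holds because the blocks have order at most two.

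Every unordered pair of distinct nonzero indices now occurs exactly once. By (4.2) and Lemmas 1–3,

$$\mathrm E\sum_i(\Xi-\delta,E_i)^2+\mathrm E\sum_{(I,J)}\|P_I\Xi P_J\|_{\rm op}^2\le Cn\log^2(2n)\,\mathrm E(\zeta^4\varepsilon^2)\le Cn\log^4(2n). \tag{4.16}$$

Let $v\in\mathcal A_{k,l}(Z)$. Then $v'=v-\delta$ belongs to the same set. Split $(v',\Xi-\delta)$ into the diagonal part (3.2), the products just constructed, and the blocks involving $P_0$. For the last of these, $\Xi P_0=-WP_0$ and $\|P_0v'\|_1\le l^{1/2}\|P_0v'\|_2$. By (4.15) and the Schwarz inequality, $(v',\Xi-\delta)^2\le T\|v'\|^2$, where

$$T=C\Big\{\sum_i(\Xi-\delta,E_i)^2+(k+1)\sum_{(I,J)}\|P_I\Xi P_J\|_{\rm op}^2+l\|W\|_{\rm op}^2\Big\}.$$

It follows that

$$\|\delta-\Xi\|^2-\|v-\Xi\|^2=2(v',\Xi-\delta)-\|v'\|^2\le T.$$

The quantity $T$ does not depend on $v$. Theorem 2 now follows from (4.16) and $\mathrm E\|W\|_{\rm op}^2\le CN$. ∎

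## 5. Reduction of an arbitrary group

**Theorem 3.** *For every compact $G\subset O(V)$ there are an orthogonal decomposition $V=U\oplus\bigoplus_jV_j$ and integers $k_j,l_j\ge0$ with the following properties. Each $V_j$ is isometrically identified with a classical space, or with the trace-free part of one of type A, having parameters $n_j,N_j$. For almost every $z$ and every $v\in\mathcal N_z$, the components satisfy $v_j\in\mathcal A_{k_j,l_j}(z_j)$. Finally,*

$$\dim U+\sum_j\{n_j(k_j+1)+N_jl_j\}\le Cd.$$

*Proof.* For an invariant subspace $M$, write $d(M)$ for the dimension of its space of orbits. It equals $\dim(\mathcal N_z\cap M)$ for almost every $z$. Suppose that $V$ is decomposed into orthogonal invariant summands, and that $M_1,M_2,\dots$ are sums of these in which each summand is used at most $r$ times. Then

$$\sum_id(M_i)\le rd. \tag{5.1}$$

Indeed, order the summands. For a subspace $L$, let $L_a$ be the projection on the $a$th summand of those vectors of $L$ whose later components vanish. Then $\dim L=\sum_a\dim L_a$. The space $(\mathcal N_z\cap M_i)_a$ is contained in $(\mathcal N_z)_a$, and it is zero unless $M_i$ contains the $a$th summand. This proves (5.1).

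Passing to a subalgebra of codimension $t$ enlarges every $\mathcal N_z$ and increases $d$ by at most $t$. We may therefore discard ideals of total dimension at most $Cd$, and we do so twice.

By (5.1) there are at most $d$ irreducible summands. The centre acts on each through a space of dimension at most one, so it has dimension at most $d$. We discard it and assume that $\mathfrak g$ is semisimple.

*Step 1: irreducible summands.* Fix a large absolute constant $m_0$. Call a simple factor *large* if it is $\mathfrak{so}(m)$, $\mathfrak{su}(m)$ or $\mathfrak{sp}(m)$ with $m\ge m_0$. A *square* is one of the seven non-rectangular spaces of Table 1 for a large factor, taken trace-free in type A. A *rectangle* is $\mathbb F^{m\times m'}$ under two large factors over the same field.

We use a standard consequence of Weyl's dimension formula (compare [4]). Up to duality, a nontrivial complex irreducible module of a large factor is the standard module, the adjoint module, the nontrivial constituent of the exterior or symmetric square of the standard module, or else has dimension at least $cm^3$. The squares are the real modules corresponding to the adjoint, exterior and symmetric cases. Below, "standard" includes the dual.

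Let $M$ be a nontrivial real irreducible summand. Its complexification is $X$ or $X\oplus\bar X$ with $X$ irreducible; put $\chi=1$ or $2$ accordingly. Write $X=X_1\otimes\dots\otimes X_s$ for the simple factors $\mathfrak g_1,\dots,\mathfrak g_s$ that act on it, with dimensions $w_1\ge\dots\ge w_s\ge2$. Put $w=w_2\cdots w_s$ and $\mathfrak h=\mathfrak g_2\oplus\dots\oplus\mathfrak g_s$, so that $\dim M=\chi w_1w$.

If $\chi=1$, every $X_j$ is self-dual. In either case, therefore,

$$\dim\mathfrak g_j\le\chi w_j(w_j+1)/2. \tag{5.2}$$

Fix $w_0$ sufficiently large in terms of $m_0$. If $w_j>w_0$ and $X_j$ is not the standard module of a large factor, the list above gives

$$\dim\mathfrak g_j\le1.1\,\chi w_j. \tag{5.3}$$

We show that $M$ is a square or a rectangle, or that one of the following holds.

(α) $\dim(\mathfrak g_1\oplus\mathfrak h)\le Cd(M)$.

(β) $X_1$ is the standard module of a large factor, and $\dim\mathfrak h\le Cd(M)$.

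Suppose first that $X_1$ is not the standard module of a large factor. We use $d(M)\ge\max\{1,\dim M-\dim(\mathfrak g_1\oplus\mathfrak h)\}$. If $w_1\le w_0$, the algebra has dimension at most $sw_0^2$ while $\dim M\ge2^s$, so (α) holds.

Let $w_1>w_0$. If $s=1$, either $M$ is a square or $\dim M\ge2\dim\mathfrak g_1$, which gives (α). If $s\ge2$, then (5.2), (5.3) and $\sum_{j\ge2}w_j\le w$ give

$$\frac{\dim(\mathfrak g_1\oplus\mathfrak h)}{\dim M}\le\frac{1.1}w+\frac{w_2+1}{2w_1}\le0.9,$$

as is checked separately for $w=2$ and $w\ge3$. Again (α) holds.

Suppose next that $X_1$ is the standard module of a large factor. As a $\mathfrak g_1$-module, $M=\mathbb F^{m\times n}$, where $n=\chi w$, $w$ or $\chi w/2$ for $\mathbb F=\mathbb R$, $\mathbb C$ or $\mathbb H$. The positive semidefinite $n\times n$ matrices of rank $r$ over $\mathbb F$ form a manifold of dimension

$$b(nr-r^2/2)+(1-b/2)r. \tag{5.4}$$

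Let $d_1$ be this number for $r=\min(m,n)$. Since $z^*z$ is invariant under $\mathfrak g_1$, we have $d(M)\ge d_1-\dim\mathfrak h$.

If $s=1$, (β) is trivial. If $w_2\le w_0$, it follows from $\dim\mathfrak h\le sw_0^2$ and $d_1\ge n\ge2^{s-2}$. So let $w_2>w_0$. We have $r\ge w_2$ over $\mathbb R$ and $\mathbb C$, and $r\ge w_2/2$ over $\mathbb H$. In all three cases $d_1\ge0.49\chi ww_2$.

If $s\ge3$, then $\sum_{j\ge2}w_j\le w_2+w/w_2\le(1/2+1/w_0)w$. By (5.2), $\dim\mathfrak h\le0.3\chi ww_2$, and (β) holds.

If $s=2$, (β) holds unless $\dim\mathfrak g_2>0.4\chi w_2^2$. By (5.3), that inequality forces $X_2$ to be the standard module of a large factor. If $\chi=1$, both factors are then orthogonal or both are symplectic, and $M$ is a rectangle. If $\chi=2$, then $\mathfrak g_2=\mathfrak{su}(w_2)$, and $M$ is a rectangle when $\mathbb F=\mathbb C$. For the other two fields, (5.4) gives $d_1\ge1.5w_2^2-w_2$, so (β) holds. This proves the alternative.

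Discard $\mathfrak g_1\oplus\mathfrak h$ for each summand of kind (α), and $\mathfrak h$ for each summand of kind (β). By (5.1) the total dimension discarded is at most $Cd$. All remaining factors are large. Under them, $V$ is an orthogonal sum of trivial modules, standard modules $\mathbb F^m$, squares and rectangles. We regard $\mathbb F^m$ as an $m\times1$ rectangle with no second factor. Invariant inner products on a real irreducible module are proportional, so these identifications may be taken isometric.

*Step 2: summands that share a factor.* Give a nontrivial summand $a$ the weight $r_a$, equal to its shorter side for a rectangle and to $m$ for a square. For the $i$th factor, of size $m_i$, let $S_i$ be the set of summands on which it acts, and let $M_i$ be their sum. Choose in $S_i$ a *leading* summand, one of greatest weight $r_i^*$. Put

$$t_i=\sum_{a\in S_i}r_a,\qquad u_i=t_i-r_i^*,\qquad\bar t_i=\min(m_i,t_i).$$

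We claim that

$$\sum_i(\bar t_iu_i+t_i)\le Cd. \tag{5.5}$$

A summand belongs to at most two of the $S_i$. By (5.1), it is enough to bound the $i$th term by $Cd(M_i)$. Summand $a$ has at least $r_a/3$ independent invariants, so $t_i\le3d(M_i)$.

Drop the subscript $i$. Write each rectangle $z_a$ with $m$ rows and map it to $z_az_a^*$, leaving the squares unchanged. This map is equivariant for the present factor and invariant under the others. By (5.4) and the dimensions of the squares, its image has dimension at least $b\sum_a(mr_a-r_a^2/2)-Ct$.

If $t<m$ there are no squares, and each point of the image is supported on a subspace of dimension $t$. In every case, therefore, the orbits in the image have dimension at most $b(m\bar t-\bar t^2/2)+Ct$. Since $\sum r_a^2\le r^*t$, we get

$$d(M)+Ct\ge b\left(mt-\frac{r^*t}2-m\bar t+\frac{\bar t^2}2\right)\ge\frac b2\,\bar tu.$$

The last step is an equality if $t\le m$. If $t>m$, the difference between its sides is $b(m-r^*)(t-m)/2\ge0$. This proves (5.5).

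*Step 3: the decomposition.* Let $v\in\mathcal N_z$. For $a\in S_i$, represent the functional $Y\mapsto(Yz_a,v_a)$ on skew-Hermitian $m_i\times m_i$ matrices by a skew-Hermitian matrix $\Omega_{ia}$. It is a multiple of $z_av_a^*-v_az_a^*$, and its rank is at most $2r_a$. Normality says that

$$\sum_{a\in S_i}\Omega_{ia}\ \text{ is a scalar matrix for every }i. \tag{5.6}$$

The scalar is zero unless the field is $\mathbb C$.

In the Hermitian realization of Section 3, the commutator of $z$ and $v$ is a multiple of $zv^*-vz^*$, or is block diagonal with blocks $zv^*-vz^*$ and $z^*v-v^*z$. For complex symmetric and skew-symmetric matrices these two blocks are complex conjugates. A matrix that is scalar on each block commutes with $Z^2$, so it contributes nothing to (3.4). To verify (3.4) it is therefore enough to bound these ranks after subtracting scalars.

Put the trivial summands in $U$. Assign every other summand to the factor of largest size acting on it, breaking ties arbitrarily.

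Suppose that the leading summand $a$ of factor $i$ is assigned to $i$ and has a second factor $j$. In this case put $k_i'=\min(u_j,m_j)$, and otherwise put $k_i'=0$. In the first case $r_i^*=r_a=m_j=r_j^*=\bar t_j$, and the other summands in $S_j$ have total weight $u_j$. By (5.6), $\Omega_{ja}$ is a scalar plus a matrix of rank at most $2k_i'$. Summing over the factors $j$ that occur in this way, and using $t_j=m_j+u_j$, we get

$$\sum_ir_i^*k_i'\le\sum_jt_j\min(u_j,m_j)\le2\sum_j\bar t_ju_j\le Cd. \tag{5.7}$$

There are now two cases for each $i$.

If $t_i<m_i$, all members of $S_i$ are rectangles assigned to $i$. Place them side by side to form one space $V_i=\mathbb F^{m_i\times t_i}$, and write $z,v$ for the components in it. By (5.6), $zv^*-vz^*$ is scalar. Let $P$ be the projection on the orthogonal complement of the columns of $z$. Multiplying by $P$ on the left and by $z$ on the right gives $Pvz^*z=0$. Thus $Pv=0$ almost everywhere, and we take $l_i=0$.

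The leading summand accounts for all but $u_i$ rows and columns of $z^*v-v^*z$. That matrix is therefore a scalar plus a matrix of rank at most $2k_i'+2u_i+1$, and we take $k_i=C(k_i'+u_i+1)$. Since $n_i=t_i=r_i^*+u_i$ and $k_i'\le t_i$,

$$n_i(k_i+1)+N_il_i\le C(r_i^*k_i'+\bar t_iu_i+t_i). \tag{5.8}$$

If $t_i\ge m_i$, put in $U$ all summands assigned to $i$ other than its leading one. Their total dimension is at most $Cm_iu_i=C\bar t_iu_i$. If the leading summand $a$ is assigned to $i$, make it a space $V_i$. By (5.6), $\Omega_{ia}$ is a scalar plus a matrix of rank at most $2u_i$, so we may again take $k_i=C(k_i'+u_i+1)$.

For a rectangle, the multiplication by $P$ and $z$ used above gives $\operatorname{rank}Pv\le2u_i$. For a square, $P_0$ has rank at most two. We may thus take $l_i=C(u_i+1)$. Since $n_i\le r_i^*\le m_i$ and $N_i\le4m_i$, (5.8) holds in this case too.

Every summand has been used exactly once. The theorem follows from (5.5), (5.7) and (5.8). ∎

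*Proof of Theorem 1*(i). Estimate the component in $U$ by the observation itself, and the component in each $V_j$ by (3.3). For a trace-free space, first add an independent standard normal trace coordinate, and afterwards project the estimate back. The added scalar matrix does not affect (3.4), and the projection does not increase the error.

By Theorem 3, almost surely

$$\sum_j\operatorname{dist}^2(\xi_j,\mathcal A_{k_j,l_j}(z_j))\le\operatorname{dist}^2(\xi,\mathcal N_z).$$

Apply Theorem 2 to each component and use $n_j\le Cd$. The total risk is at most

$$\mathrm E\operatorname{dist}^2(\xi,\mathcal N_z)+Cd\log^4(2d).$$

This bound is invariant under $G$. Averaging over the auxiliary variables, and then replacing $\delta(z)$ by $\int g^{-1}\delta(gz)\,dg$, gives a nonrandomized equivariant estimator with the same bound. The second inequality in (i) follows from (2.2). ∎

## 6. Discussions

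Since the estimator in Theorem 1 is equivariant, its risk is at least $R_G(\xi)$. Also $z\in\mathcal N_z$, so $\operatorname{dist}(\xi,\mathcal N_z)$ is the length of the projection $\Pi_z(z-\xi)$ of the noise on the tangent space $\mathfrak gz$. Therefore

$$0\le R_G(\xi)-\mathrm E\|\Pi_z(z-\xi)\|^2\le Cd\log^4(2d).$$

To this accuracy, the best equivariant risk under any compact group is the expected squared noise tangent to the observed orbit. Akaike's two ideal rules have the same risk to this accuracy, and that risk can be reached from the data.

Some examples show the range of the result.

- For an $m\times n$ matrix under rotations on both sides, $d=\min(m,n)$, whatever the rank or size of the mean.
- For a real symmetric $n\times n$ matrix observed together with $k$ vectors that rotate with it, $d=n(k+1)$. The oracle may use the vectors to correct the eigenvectors of the matrix, but this gains it at most $Cn(k+1)\log^4(2n)$ over (3.3) in estimating the matrix.
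- For two real matrices of sizes $m\times n_1$ and $m\times n_2$, with a common rotation of the rows and separate rotations of the columns, $d=n_1n_2+n_1+n_2$ for all $m\ge n_1+n_2$.
- For a finite group, $d=p$. By Theorem 1(ii), a small regret for the permutation group is possible only on a restricted set of means.

Two questions remain open. We do not know whether the factor $\log^4(2d)$ can be removed. Also, our estimator is built from the conditional density of one eigenvalue at a time, not from the maximum likelihood estimate of the orbit. We have not shown that Akaike's own substitution of that estimate attains the same bound.

## References

[1] Abam, M. A. and Har-Peled, S. (2012). New constructions of SSPDs and their applications, *Comput. Geom.*, **45**, 200–214.

[2] Akaike, H. (1977). An extension of the method of maximum likelihood and the Stein's problem, *Ann. Inst. Statist. Math.*, **29**, A, 153–164.

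[3] Altland, A. and Zirnbauer, M. R. (1997). Nonstandard symmetry classes in mesoscopic normal-superconducting hybrid structures, *Phys. Rev. B*, **55**, 1142–1161.

[4] Andreev, E. M., Vinberg, È. B. and Èlashvili, A. G. (1967). Orbits of greatest dimension in semi-simple linear Lie groups, *Funct. Anal. Appl.*, **1**, 257–261.

[5] Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.*, **38**, 1227–1248.

[6] Beran, R. (2010). The unbearable transparency of Stein estimation, *IMS Collections*, **7**, 25–34.

[7] Biane, P. (1997). On the free convolution with a semi-circular distribution, *Indiana Univ. Math. J.*, **46**, 705–718.

[8] Bun, J., Allez, R., Bouchaud, J.-P. and Potters, M. (2016). Rotational invariant estimator for general noisy matrices, *IEEE Trans. Inform. Theory*, **62**, 7475–7490.

[9] Cipolloni, G., Erdős, L. and Henheik, J. (2026). On a Rosenzweig–Porter-type model, arXiv:2607.02446.

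[10] Cipolloni, G., Erdős, L., Henheik, J. and Kolupaiev, O. (2023). Gaussian fluctuations in the equipartition principle for Wigner matrices, arXiv:2301.05181.

[11] Dadok, J. (1985). Polar coordinates induced by actions of compact Lie groups, *Trans. Amer. Math. Soc.*, **288**, 125–137.

[12] Erdős, L., Henheik, J. and Riabov, V. (2026). Anomalous rate of eigenstate thermalisation at singularities of the density of states, arXiv:2607.03546.

[13] Gavish, M. and Donoho, D. L. (2017). Optimal shrinkage of singular values, *IEEE Trans. Inform. Theory*, **63**, 2137–2152.

[14] Gorodski, C. and Lytchak, A. (2014). On orbit spaces of representations of compact Lie groups, *J. Reine Angew. Math.*, **691**, 61–100.

[15] Helgason, S. (1978). *Differential Geometry, Lie Groups, and Symmetric Spaces*, Academic Press, New York.

[16] Helgason, S. (1984). *Groups and Geometric Analysis*, Academic Press, Orlando.

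[17] James, W. and Stein, C. (1961). Estimation with quadratic loss, *Proc. 4th Berkeley Symp. Math. Statist. Prob.*, **1**, 361–379.

[18] Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means, *Ann. Statist.*, **37**, 1647–1684.

[19] McCormack, A. and Hoff, P. (2021). Equivariant estimation of Fréchet means, arXiv:2104.03397.

[20] Stein, C. (1975). Estimation of a covariance matrix, Rietz Lecture, Annual Meeting of the Institute of Mathematical Statistics, Atlanta.

[21] Thoma, E. (2024). Overcrowding and separation estimates for the Coulomb gas, *Comm. Pure Appl. Math.*, **77**, 3227–3276.

[22] Troiani, E., Erba, V., Krzakala, F., Maillard, A. and Zdeborová, L. (2022). Optimal denoising of rotationally invariant rectangular matrices, arXiv:2203.07752.

[23] Varadarajan, K. R. (1998). A divide-and-conquer algorithm for min-cost perfect matching in the plane, *Proc. 39th IEEE Symp. Foundations of Computer Science*.
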